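# The Power of a Single Dimension in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) summarizes a graph by a vector of dimension $d$. We determine which pairs of graphons deep, norm-constrained GCNs cannot separate, for every $d\le n$ and every nonlinear activation in a broad class. They are exactly the pairs in which every bipartite graph has the same density. This corrects the degree criterion of earlier work. For graphons bounded away from zero and the usual activations, the law of a single scalar output separates all other pairs. When one model is a block model, one noisy scalar from one sample graph gives vanishing error. Finally, with a lazy random walk, dimension one separates all distinct models that satisfy a mixing condition, even on polynomially sparse graphs.

## 1. Introduction

A GCN (Kipf and Welling, 2017) alternates neighborhood averaging, linear maps and an activation function, and then averages over the vertices. The length $d$ of the resulting vector is the embedding dimension. One way to measure what this vector retains is to sample a graph from one of two models and ask whether the output reveals which.

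In *The Role of Dimension in Graph Convolutional Networks*, Magner studies the *universal exceptional set*: the pairs of graphons that no deep, norm-constrained GCN separates. The main theorem there (Theorem 7) states that, for every $d\le n$, these are the pairs with the same normalized degree distribution. That criterion is derived for linear networks and transferred to nonlinear ones by linearization.

We show that nonlinear networks obeying the same constraints see much more. We determine exactly how much, and we show that one dimension is enough to see it.

### 1.1. Prior work

The framework and the degree criterion originate with Magner et al. (2020), who take $d=n$. That paper and Magner's are the closest to ours.

Keriven et al. (2020) introduced continuous limits of GCNs on random graphs. Without vertex identifiers, message passing on graphons is governed by tree densities (Grebík and Rocha, 2022; Böker et al., 2023). With identifiers and unrestricted width, Keriven et al. (2021) prove universality on particular families, including most block models. Nerem et al. (2026) prove limitations of uniformly Lipschitz networks with random features.

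Amir et al. (2023) and Bravo et al. (2024) use analytic activations and generic parameters to match the Weisfeiler–Leman test in low dimension. Their results concern exact injectivity, with no norm constraint or output noise. We borrow their genericity argument for Theorems 8(b) and 9(a).

**Graphons.** We refer to Lovász (2012) for background. For finite graphs, the link between bipartite homomorphism counts and bipartite double covers goes back to Lovász (1971).

**Techniques.** Marking a few anchor vertices is a familiar device (You et al., 2019), as is contraction toward constant signals (Oono and Suzuki, 2020). Our concentration lemma is an instance of the method of Chatterjee (2007). Differencing to isolate one term in a sum of ridge functions is classical; see Diaconis and Shahshahani (1984).

### 1.2. Main problem: Identifying a graphon from the embedding of a sample

Fix graphons $W_0,W_1$. Draw a fair bit $B$ and an $n$-vertex graph from $W_B$. An observer receives the GCN embedding of the graph, possibly with noise, and must guess $B$. The norm constraints make the embedding $O(1/n)$, so we ask what survives at that scale.

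### 1.3. Summary of contributions

Theorem 6 identifies the universal exceptional set for every dimension and every admissible activation. It needs no upper bound on the depth, and the graphons may vanish on sets of positive measure.

Theorem 8 shows that, for graphons bounded below, the distribution of one scalar separates each non-exceptional pair. An untrained random network suffices. Theorem 9 turns dimension one into a consistent test when one hypothesis is a block model.

Theorem 10 shows that any fixed amount of laziness removes the remaining exceptional pairs, in dense and in sparse graphs.

## 2. Main results

### 2.1. Notation and preliminaries

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. Its sample $G_n$ has independent uniform latent positions $x_1,\dots,x_n$ and conditionally independent edges with probabilities $W(x_i,x_j)$. Let $A$ be its adjacency matrix, $\hat A$ its random walk matrix, and $\pi_i=\deg_i/\sum_j\deg_j$ its stationary distribution.

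A GCN has an initial embedding $M^{(0)}\in\mathbb R^{n\times d}$ and weights $\Theta^{(0)},\dots,\Theta^{(K-1)}\in\mathbb R^{d\times d}$. It computes
$$M^{(t)}=\sigma\big(\hat AM^{(t-1)}\Theta^{(t-1)}\big),\qquad H=\tfrac1n\mathbf 1^TM^{(K)}.\tag{1}$$
The parameters may depend on $n$, but not on the sample. We fix an arbitrary depth $K=K(n)\ge\log n$. Asymptotic statements about random quantities hold in probability.

**Classes of pairs of graphons.** Put $d_W(x)=\int W(x,y)\,dy$, $D=D(W)=\int d_W$, and $\pi_W(dy)=d_W(y)\,dy/D$. When $d_W$ is bounded below, the operator
$$Pf(x)=\frac1{d_W(x)}\int W(x,y)f(y)\,dy$$
is self-adjoint and Hilbert–Schmidt on $L^2(\pi_W)$. Its kernel is $q(x,y)=DW(x,y)/(d_W(x)d_W(y))$.

**Definition 1 (Mixing graphon).** *A graphon is* mixing *if, for some $\ell,\theta\in(0,1)$, we have $d_W\ge\ell$ everywhere and $P$ has norm at most $\theta$ on functions of $\pi_W$-mean zero.*

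Magner assumes that $W$ is *$\ell$-lower bounded*, meaning $W\ge\ell>0$. Such a graphon is mixing, since $P$ then contracts oscillation by the factor $1-\ell$.

**Definition 2 (Bipartite equivalence).** *Let $t(F,W)=\mathbb E\prod_{ij\in E(F)}W(x_i,x_j)$. Two graphons are* bipartite equivalent *if these densities agree for all simple bipartite $F$. They are* weakly isomorphic *if the densities agree for all simple $F$.*

Weakly isomorphic graphons define the same random graph model. Bipartite equivalence is weaker. For example, take two equal blocks and exchange the within-block and between-block probabilities.

**Definition 3 (Universal exceptional set).** *A pair is* exceptional *for a class of GCNs if the samples $G_n^{(b)}\sim W_b$ can be coupled so that every network in the class satisfies*
$$\|H(G_n^{(0)})-H(G_n^{(1)})\|_\infty=o(1/n).$$

We ask for some coupling, as in Theorem 1 of Magner et al. (2020). Asking for every coupling would exclude even $(W,W)$ whenever $d_W$ is nonconstant.

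**Classes of networks.** Write $\Delta_hf(z)=f(z+h)-f(z)$.

**Definition 4 (Activations).** *An activation $\sigma$ is* admissible *if it is the ReLU, or if it is a 1-Lipschitz function other than the identity with $\sigma(0)=0$ and $\sigma'(0)=1$. It is* tame *if, in addition, $\Delta_h^2\sigma(z)\to0$ as $|z|\to\infty$ for each $h$.*

ReLU, ELU, tanh and arctan are tame. Let $\|X\|_1=\|X^T\|_{op,\infty}$ be the largest $\ell_1$ norm of a column of $X$.

**Definition 5 (Norm constraints).** *Fix $C,E>0$ and consider*
$$\|M^{(0)}\|_1\prod_{t<K}\|\Theta^{(t)}\|_1\le C,\tag{2}$$
$$\sum_{t<K}\|\Theta^{(t)}\|_1\le E.\tag{3}$$
*The class $\mathcal C_d$ consists of the dimension-$d$ networks satisfying (2) and (3), with any $\sigma\in C^2$ such that $\sigma(0)=0$, $\sigma'(0)=1$ and $|\sigma'|\le1$. The class $\mathcal N_d(\sigma)$ consists of those with activation $\sigma$ satisfying (2).*

Thus $\mathcal C_d$ is Magner's class, with the condition $\sigma'\le1$ read as a two-sided bound. Our separation results for it hold a fortiori under the one-sided reading. We omit (3) when studying a fixed activation, because it forces an output of size $n^{-\omega(1)}$ whenever $\sigma$ is bounded.

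**Noise model.** The observer sees each coordinate of $H$ plus independent noise, uniform on $[-\epsilon_{res},\epsilon_{res}]$.

### 2.2. Main results

#### 2.2.1. THE EXCEPTIONAL SET IN EVERY DIMENSION

**Theorem 6 (Characterization of the exceptional set).** *Let $1\le d\le n$. Consider either $\mathcal C_d$, or $\mathcal N_d(\sigma)$ with $\sigma$ admissible. A pair of mixing graphons is exceptional if and only if it is bipartite equivalent. For such a pair, one coupling gives*
$$\|H(G_n^{(0)})-H(G_n^{(1)})\|_\infty=O\big(n^{-3/2}\sqrt{1+\log d}\big)\tag{4}$$
*for every network in the class.*

**Remark 7.** Star densities already determine the degree distribution, so this set is contained in the one described by Magner's Theorem 7. The containment is strict. All constant graphons $W\equiv p$ have the same normalized degrees. Yet Lemma 11 below, with $v=e_1-e_2$ and $\lambda=1/2$, gives a network in $\mathcal C_1$ with $nH\to C(1-p)/2$.

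The degree criterion therefore fails for $\mathcal C_d$, however the couplings are quantified. Linearization requires small preactivations, and (2) and (3) do not guarantee them.

#### 2.2.2. SEPARATION BY ONE SCALAR

In Definition 3, one coupling must serve many networks, so a pair might be non-exceptional only through the joint law of their outputs. The next theorem needs just one network with one output.

**Theorem 8 (One scalar suffices).** *Let $W_0,W_1$ be $\ell$-lower bounded and not bipartite equivalent.*

*(a) The class $\mathcal C_1$ contains a network for which $nH$ has different limit laws under $W_0$ and $W_1$. So does $\mathcal N_1(\sigma)$, for every tame $\sigma$.*

*(b) There is a random network in $\mathcal N_1(\tanh)$, whose distribution does not depend on the graphons, that has this property almost surely.*

#### 2.2.3. PROBABILITY OF ERROR

A *block model* is a graphon that is constant on products of cells of a finite partition.

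**Theorem 9 (Testing in dimension one).** *Let $W_0,W_1$ be mixing.*

*(a) Suppose that $W_0$ is a block model, that the pair is not bipartite equivalent, and that $\epsilon_{res}=o(1/n)$. Then some network in $\mathcal N_1(\tanh)$ admits a test with error probability tending to $0$.*

*(b) Suppose that the pair is bipartite equivalent and $\epsilon_{res}\gg dn^{-3/2}$. Then every test based on a network from Theorem 6 has error probability tending to $1/2$.*

#### 2.2.4. LAZY WALKS AND SPARSE GRAPHS

Now replace $\hat A$ in (1) by $L=\beta I+(1-\beta)\hat A$, with $\beta\in[0,1)$ fixed. Also multiply all edge probabilities by $\rho=n^{\alpha-1}$, with $\alpha\in(0,1]$. The original setting is $\beta=0$, $\alpha=1$.

**Theorem 10 (Complete separation).** *Suppose that $\alpha=1$ or that $1/\alpha$ is not an integer. Let $\sigma$ be bounded and admissible, and let $W_0,W_1$ be mixing. Assume that $\beta>0$, or that both graphons are positive semidefinite kernels. Then, for every $d\ge1$, the pair is exceptional for $\mathcal N_d(\sigma)$ if and only if it is weakly isomorphic.*

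## 3. Conclusions

The universal exceptional set is independent of the embedding dimension, as Magner asserted. For nonlinear networks, however, it is described by all bipartite densities. The obstruction is parity: every layer crosses exactly one edge, so the network sees only the bipartite double cover. A lazy walk removes this obstruction.

We do not know whether bounded dimension gives vanishing error in Theorem 9(a) when neither graphon is a block model. We also leave open Theorem 8 for oscillating activations, and Theorem 10 for $\alpha=1/2,1/3,\dots$.

## 4. Proofs

### 4.1. Proof of Theorem 6

Let $\operatorname{sd}$ denote standard deviation under $\pi_W$. Since $q\le\ell^{-2}$, every bounded $f$ satisfies
$$\operatorname{sd}(Pf)\le\theta\operatorname{sd}(f),\qquad \sup_x\Big|Pf(x)-\int f\,d\pi_W\Big|\le\ell^{-2}\operatorname{sd}(f).\tag{5}$$

**A normal form.** Put $\sigma_\lambda(z)=\lambda\sigma(z/\lambda)$. This function is 1-Lipschitz and vanishes at $0$. A network with a zero weight matrix has zero output. For any other network satisfying (2), set
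$$\lambda_t=\frac nC\prod_{r=t}^{K-1}\|\Theta^{(r)}\|_1,\quad U^{(t)}=\lambda_tM^{(t)},\quad V^{(t)}=\frac{\Theta^{(t)}}{\|\Theta^{(t)}\|_1},\quad m=\frac{\lambda_1}nM^{(0)}\Theta^{(0)}.$$
Then $\|m\|_1\le1$, $\lambda_K=n/C$, and
$$U^{(1)}=\sigma_{\lambda_1}(n\hat Am),\quad U^{(t+1)}=\sigma_{\lambda_{t+1}}(\hat AU^{(t)}V^{(t)}),\quad \frac{nH}C=\frac1n\mathbf 1^TU^{(K)}.\tag{6}$$

Conversely, in dimension one, any $\|m\|_1\le1$ and any positive $\lambda_1,\dots,\lambda_{K-1}$ arise in this way, with $V^{(t)}=1$. Take $\Theta^{(t)}=\lambda_t/\lambda_{t+1}$ for $t\ge1$, any $\Theta^{(0)}>0$, and $M^{(0)}=nm/(\lambda_1\Theta^{(0)})$. All of this also holds with $L$ in place of $\hat A$. Padding with zeros embeds dimension one in any dimension.

**Networks with one active layer.** We allow any $\alpha$ and $\beta$ here, for later use. For bounded Borel $f$, Bernstein's inequality conditional on $x_i$ and a union bound give
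$$\max_i\Big|\frac1{n\rho}\sum_jA_{ij}f(x_j)-\int W(x_i,y)f(y)\,dy\Big|=o(1).\tag{7}$$
In particular, $\deg_i/(n\rho)=d_W(x_i)+o(1)$ and $n\pi_i=d_W(x_i)/D+o(1)$, uniformly in $i$.

**Lemma 11.** *Fix $t\ge1$ and an admissible $\sigma$ with $\sigma'(0)=1$. Let $\lambda>0$ and $v\in\mathbb R^n$, possibly depending on $n$, satisfy $\lambda\|v\|_1\le1$. There is a network in $\mathcal N_1(\sigma)$ such that, for every mixing graphon,*
$$nH/C=\lambda\sum_i\pi_i\,\sigma\big((nL^tv)_i\big)+o(1).\tag{8}$$
*Another such network realizes (8) with the identity in place of $\sigma$. For $t=1$ and $\beta=0$, the ReLU version of (8) is realized both in $\mathcal N_1(\mathrm{ReLU})$ and in $\mathcal C_1$.*

*Proof.* Let $h_i=1/(n\pi_i)$. Reversibility gives $\frac1n(\mathbf 1^TL^r)_j=\pi_j(L^rh)_j$. For fixed $r$, (7) shows that $L^rh$ is uniformly within $o(1)$ of the values of $(\beta I+(1-\beta)P)^r(D/d_W)$ at the latent positions. By (5), this function tends uniformly to $1$ as $r\to\infty$. Since $\|L^rh-\mathbf 1\|_\infty$ is nonincreasing in $r$, we get
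$$\tfrac1n\mathbf 1^TL^{K-t}=(1+o(1))\pi\quad\text{uniformly over the entries.}\tag{9}$$

Take $m=\lambda v$ and $\lambda_t=\lambda$. Choose every other $\lambda_r$ with $r<K$ so large that $|\sigma_{\lambda_r}(z)-z|\le1/(nK)$ for $|z|\le n$.

The preactivation at layer $r$ is bounded entrywise by $nL^r|m|$. This vector has entries at most $n$ and average $O(1)$. For $r=K$ its entries are at most $n(\beta^K+1/\min_i\deg_i)=o(n)$, so the last activation $\sigma_{n/C}$ changes each entry by a relative $o(1)$. The other inactive layers contribute a total error of at most $1/n$. Hence
$$nH/C=\tfrac1n\mathbf 1^TL^{K-t}\lambda\sigma(nL^tv)+o(1),$$
and (9) gives (8). For the linear version, take $\lambda_t$ large as well.

For the ReLU, all layers after the first act linearly, since their inputs are nonnegative.

For $\mathcal C_1$, let $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=\tanh z$ for $z<0$. This function is $C^2$ and lies within $1$ of the ReLU. Take all weights equal to $E/K$, so that (3) holds and $\lambda_1=(n/C)(E/K)^{K-1}\to0$. Then $U^{(1)}$ is uniformly within $\lambda_1$ of its ReLU counterpart. The later layers are nonexpansive in the maximum norm and act as $\hat A$ on nonnegative vectors. ∎

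**Exceptional implies bipartite equivalent.** Return to $\alpha=1$, $\beta=0$. Given $x_1,\dots,x_k$ and $y$, let $\xi_j\sim\mathrm{Bernoulli}(W(y,x_j))$ be independent, and put $Y=\xi/d_W(y)\in[0,1/\ell]^k$. Write $\langle\cdot\rangle$ for the average over $y\sim\pi_W$ and $\xi$, with the $x_j$ held fixed. Define the random function
$$\Phi^W(a_0,a)=\langle\sigma(a_0+a\cdot Y)\rangle,\qquad (a_0,a)\in\mathbb R^{1+k}.$$
For the class $\mathcal C_d$, take $\sigma=\mathrm{ReLU}$ in this definition.

Apply Lemma 11 with $t=1$, a small constant $\lambda$, and $v=a+(a_0/n)\mathbf 1$, where $a$ is padded with zeros. The law of large numbers over the vertices $i>k$ gives
$$nH/(C\lambda)=\Phi^W(a_0,a)+o(1).\tag{10}$$
For an exceptional pair, $\Phi^{W_0}$ and $\Phi^{W_1}$ therefore have the same finite-dimensional distributions. The following lemma completes this direction.

**Lemma 12.** *If $\Phi^{W_0}$ and $\Phi^{W_1}$ have the same finite-dimensional distributions for every $k$, then the pair is bipartite equivalent.*

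*Proof.* For continuous nonpolynomial $\sigma$, the functions $z\mapsto\sigma(a_0+a\cdot z)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^k$ (Leshno et al., 1993). Admissible activations are not polynomials. So the variables $\langle\varphi(Y)\rangle$, for continuous $\varphi$, have the same joint laws under both graphons. Now
$$\mathbb E\langle\max_jY_j\rangle=\frac{1-\int(1-d_W)^k}{D},\qquad \langle\min_{j\in S}Y_j\rangle=\frac1D\int\prod_{j\in S}W(y,x_j)\,dy.$$
Letting $k\to\infty$ in the first identity gives $D(W_0)=D(W_1)$.

Let $F$ be bipartite without isolated vertices, and let $S_1,\dots,S_r\subseteq[k]$ be the neighborhoods of the vertices on one side. The product of the second expression over these sets has mean $D^{-r}t(F,W)$. ∎

**Bipartite equivalent implies exceptional.** We compare an arbitrary network with a continuum network, using the following inequality.

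**Lemma 13 (after Chatterjee, 2007).** *Let $S=\sum_jZ_j$ be a finite sum with $|Z_j|\le\omega$. Suppose that for each $j$ there are a $\sigma$-field $\mathcal F_j$, an $\mathcal F_j$-measurable variable $S^{[j]}$, and constants $\delta_j,\gamma_j$ such that*
$$|\mathbb E[Z_j\mid\mathcal F_j]|\le\delta_j,\qquad |S-S^{[j]}|\le\gamma_j.$$
*Then $\|S\|_{L^p}\le\sum_j\delta_j+O\big(\sqrt{p\,\omega\sum_j\gamma_j}\big)$ for all $p\ge1$, with an absolute implied constant.*

*Proof.* Let $(Z_j',S')$ be a conditionally independent copy of $(Z_j,S)$ given $\mathcal F_j$. For $u\ge0$, the inequality $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ gives
$$\operatorname{Cov}(Z_j,e^{uS}\mid\mathcal F_j)=\tfrac12\mathbb E\big[(Z_j-Z_j')(e^{uS}-e^{uS'})\mid\mathcal F_j\big]\le2u\omega\gamma_j\,\mathbb E[e^{uS}\mid\mathcal F_j].$$
Put $\delta=\sum_j\delta_j$ and $\gamma=\sum_j\gamma_j$. Summing over $j$ yields $\frac{d}{du}\log\mathbb Ee^{uS}\le\delta+2u\omega\gamma$. The same holds for $-S$. Hence $\Pr(|S|>\delta+z)\le2e^{-z^2/(4\omega\gamma)}$, and we integrate this tail. ∎

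Take a network in the form (6). Given $x_1,\dots,x_n$, define functions $f^{(t)}:[0,1]\to\mathbb R^{1\times d}$ by
$$f^{(1)}_c(y)=\mathbb E_\xi\,\sigma_{\lambda_1}\Big(\sum_j\frac{m_{jc}\xi_j}{d_W(y)}\Big),\qquad f^{(t+1)}=\sigma_{\lambda_{t+1}}\big((Pf^{(t)})V^{(t)}\big).$$
Put $\Psi=\int_0^1f^{(K)}(y)\,dy$. Let $\mathcal G$ be the event that all degrees are at least $\ell n/2$; its probability tends to $1$. Below, $\kappa$ denotes constants depending only on $\ell$ and $\theta$.

**Lemma 14.** *For all $K\ge2$, all $p\ge1$ and every coordinate $c$,*
$$\|\mathbf 1_{\mathcal G}(nH_c/C-\Psi_c)\|_{L^p}\le\kappa\sqrt{p/n}.$$

*Proof.* Set
$$\tilde U^{(1)}_{ic}=\sigma_{\lambda_1}\big((Am)_{ic}/d_W(x_i)\big),\qquad \tilde U^{(t)}_{ic}=f^{(t)}_c(x_i)\quad(t\ge2).$$
These quantities, and all the $f_c^{(t)}$, are bounded by $1/\ell$. A 1-Lipschitz map does not increase standard deviation or oscillation, and $\|V^{(t)}\|_1=1$. So (5) bounds the oscillation of $f^{(t)}_c$ by $\kappa\theta^t$.

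*The error in one layer.* Fix $t$ and $c$. Let $w_j$ be the $(j,c)$ entry of $|m||V^{(1)}|\cdots|V^{(t-1)}|$, with absolute values taken entrywise. Then $\sum_jw_j\le1$. Setting row $j$ of $m$ to zero changes $f_c^{(t)}$, $Pf_c^{(t)}$ and each $\tilde U^{(t)}_{ic}$ by at most $w_j/\ell$.

Fix $i$, and let $S_i=\sum_{j\ne i}Z_j$, where
$$Z_j=A_{ij}\big(\tilde U^{(t)}_{jc}-Pf^{(t)}_c(x_i)\big).$$
Then $|Z_j|\le\kappa\theta^t$. Let $\mathcal F_j$ be generated by the positions of, and the edges among, the vertices other than $j$. We check the hypotheses of Lemma 13.

- If row $j$ of $m$ is set to zero, every summand other than $Z_j$ becomes $\mathcal F_j$-measurable. So we may take $\gamma_j=\kappa(1+nw_j)$, and $\sum_j\gamma_j\le\kappa n$.
- If rows $i$ and $j$ are set to zero, the modified function $f$ does not depend on $x_j$. The modified $\tilde U^{(t)}_{jc}$ is conditionally independent of $A_{ij}$ given $\mathcal F_j$ and $x_j$, and has conditional mean $f(x_j)$. The modified $Z_j$ thus has conditional mean $\int W(x_i,y)(f(y)-Pf(x_i))\,dy=0$ given $\mathcal F_j$. So we may take
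$$\delta_j=\kappa\min\{\theta^t,w_i+w_j\}\le\kappa\theta^{t/2}\sqrt{w_i+w_j}.$$

Apply Lemma 13, average over $i$, and use Jensen's inequality. This shows that $R_{t,c}=n^{-2}\sum_i|S_i|$ satisfies
$$\|R_{t,c}\|_{L^p}\le\kappa\theta^{t/2}\sqrt{p/n}.\tag{11}$$

*Summing the errors.* Let $e_{t,c}=\sum_i\pi_i|U^{(t)}_{ic}-\tilde U^{(t)}_{ic}|$. On $\mathcal G$, the identity $\pi\hat A=\pi$ and the Lipschitz property give
$$e_{t+1,c}\le\sum_{c'}|V^{(t)}_{c'c}|\big(e_{t,c'}+\tfrac2\ell R_{t,c'}\big),\qquad e_{1,c}\le\frac\kappa{n^2}\sum_i|\deg_i-nd_W(x_i)|.$$
Given $x_i$, the degree $\deg_i$ is $\mathrm{Binomial}(n-1,d_W(x_i))$. The last expression therefore has $L^p$ norm at most $\kappa\sqrt{p/n}$. The bounds (11) are summable in $t$, so Minkowski's inequality gives $\|\mathbf 1_{\mathcal G}e_{K,c}\|_{L^p}\le\kappa\sqrt{p/n}$.

On $\mathcal G$ we have $\pi_i\ge\ell/(2n)$. Hence $nH_c/C$ is within $2e_{K,c}/\ell$ of $\frac1n\sum_jf^{(K)}_c(x_j)$. To finish, apply Lemma 13 to $Z_j=f^{(K)}_c(x_j)-\Psi_c$, with $\delta_j=\kappa w_j$ and $\gamma_j=\kappa(1+nw_j)$. ∎

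Now let $W_0,W_1$ be bipartite equivalent. The double cover of $W_b$ is the graphon $W_b(x,y)\mathbf 1\{i\ne j\}$ on $[0,1]\times\{\pm1\}$. A connected graph $F$ has density $2^{1-|V(F)|}t(F,W_b)$ in it if $F$ is bipartite, and density $0$ otherwise. So the two covers are weakly isomorphic.

Weakly isomorphic graphons have almost everywhere equal pullbacks under suitable measure-preserving maps from $[0,1]$ (Borgs et al., 2010). Write these maps as $u\mapsto(\phi_b(u),\chi_b(u))$, and call the common pullback $J$.

The function $g=\chi_0\chi_1$ satisfies $g(u)=g(u')$ for almost every pair with $J(u,u')>0$. It is therefore fixed by the random walk operator of $J$. Consequently $g(u)=g_{\chi_0(u)}(\phi_0(u))$ for functions satisfying $g_+=Pg_-$ and $g_-=Pg_+$, where $P$ belongs to $W_0$. Mixing forces $g$ to be constant. After exchanging the sides of one cover if necessary, $\chi_0=\chi_1$ almost everywhere.

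Give $\Omega_\pm=\{\chi_0=\pm1\}$ normalized Lebesgue measure. Each $\phi_b$ maps each of these measures to the uniform measure on $[0,1]$, and
$$W_0(\phi_0(u),\phi_0(u'))=W_1(\phi_1(u),\phi_1(u'))\quad\text{for a.e. }(u,u')\in\Omega_+\times\Omega_-.$$
The pulled-back degree functions then agree on both sides.

Draw independent points $u_j\in\Omega_+$, set $x_j^{(b)}=\phi_b(u_j)$, and sample the edges. By induction on $t$, almost surely the two functions $f^{(t)}\circ\phi_b$ agree almost everywhere on $\Omega_-$ for odd $t$, and on $\Omega_+$ for even $t$. So the two values of $\Psi$ coincide.

Lemma 14 with $p=1+\log d$, together with $\|\max_c|X_c|\|_{L^p}\le d^{1/p}\max_c\|X_c\|_{L^p}$, now gives (4). This proves Theorem 6.

### 4.2. Proof of Theorem 8

Write $\Phi_a^W=\Phi^W(0,a)$. The ReLU is tame, so we may treat $\mathcal C_1$ along with the other classes. Suppose that $\Phi_a^{W_0}$ and $\Phi_a^{W_1}$ have the same law for each single vector $a\in\mathbb R^k$, for every $k$. By (10), part (a) follows once we deduce bipartite equivalence.

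Draw independent uniform points $y_1,\dots,y_r$, and put $s_i=d_W(y_i)$. Let $\Xi$ be the $r\times k$ matrix with conditionally independent $\mathrm{Bernoulli}(W(y_i,x_j))$ entries. The laws of these matrices determine all bipartite densities. Moreover,
$$\mathbb E(\Phi_a^W)^r=D^{-r}\,\mathbb E\prod_{i=1}^r\sigma_{s_i}\big((\Xi a)_i\big).$$
For $X\in\{0,1\}^{r\times k}$, define a signed measure on $[\ell,1]^r$ and a function on $\mathbb R^r$ by
$$\nu_X(ds)=\sum_{b=0}^1(-1)^bD(W_b)^{-r}\Pr{}_{W_b}(\Xi=X,\ s\in ds),\qquad g_X(z)=\int\prod_i\sigma_{s_i}(z_i)\,\nu_X(ds).$$
Equality of the $r$th moments says that
$$\sum_Xg_X(Xa)=0\qquad\text{for all }a\in\mathbb R^k.\tag{12}$$

**Isolating one matrix.** Call $X$ *rigid* if $u^TX\in\{0,1\}^k$ holds only for $u\in\{0,e_1,\dots,e_r\}$, where $u$ ranges over $\mathbb R^r$. A rigid matrix has rank $r$.

Fix a rigid $X$. If $\ker X'\subseteq\ker X$, then $X'$ has the same row space as $X$, and rigidity makes it a row permutation of $X$. By exchangeability, each row permutation contributes $g_X(Xa)$ to (12).

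For every other $X'$, choose $v_{X'}\in\ker X'\setminus\ker X$. Apply all the operators $\Delta_{v_{X'}}$ to (12). This annihilates the terms of those matrices. Since $X$ maps onto $\mathbb R^r$, we obtain
$$\Big(\prod_{X'}\Delta_{Xv_{X'}}\Big)g_X=0.$$
Difference operators commute, so for any $h_1,\dots,h_r$ the same product annihilates
$$\tilde g(z)=\int\prod_i\Delta^2_{h_i}\sigma_{s_i}(z_i)\,\nu_X(ds).$$
The $i$th factor is bounded by $2|h_i|$. Tameness and dominated convergence show that $\tilde g$ vanishes at infinity. For $v\ne0$, the operator $\Delta_v$ maps the space of such functions injectively into itself, because a periodic function that vanishes at infinity is zero. Hence
$$\tilde g\equiv0.\tag{13}$$

**Removing the activation.** Since $\sigma$ is continuous and not affine, $\Delta^2_{h_0}\sigma(z_0)\ne0$ for some $z_0,h_0$. The continuous functions $s\mapsto\Delta_h^2\sigma_s(z)$ therefore have no common zero in $[\ell,1]$: at $s_0$, take $(z,h)=s_0(z_0,h_0)$. By compactness, finitely many of them, $w_1,\dots,w_N$, have no common zero. Define
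$$Q(u,s)=\frac{\sum_jw_j(u)w_j(s)}{\sum_jw_j(u)^2}.$$
This function is continuous on $[\ell,1]^2$, does not depend on $k$, and satisfies $Q(s,s)=1$.

Let $\bar X_i$ be the larger of $\ell$ and the mean of row $i$ of $X$. By (13), $\int\prod_iQ(\bar X_i,s_i)\,\nu_X(ds)=0$ for every rigid $X$. Let $\Xi_0$ consist of the first $k_0$ columns of $\Xi$, and fix a possible value $X_0$. Summing over the rigid extensions of $X_0$ shows that
$$D^{-r}\,\mathbb E\Big[\mathbf 1\{\Xi_0=X_0\}\,\mathbf 1\{\Xi\text{ is rigid}\}\prod_iQ(\bar\Xi_i,s_i)\Big]\tag{14}$$
is the same for both graphons. Given the $y_i$, the columns of $\Xi$ are i.i.d. So as $k\to\infty$, the product in (14) tends to $1$ boundedly and almost surely.

**Which matrices are rigid.** For $r=1$, every nonzero row is rigid. Letting $k\to\infty$ in (14) and summing over $X_0$ gives $D(W_0)=D(W_1)$. It follows that the laws of a single row agree.

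Let $r\ge2$, and suppose first that all $s_i<1$. The column $\mathbf 1$ has conditional probability at least $\ell^r$, and the column $\mathbf 1-e_i$ has conditional probability at least $\ell^{r-1}(1-s_i)$. Almost surely, all these columns eventually occur. Once they have, $u^T\Xi\in\{0,1\}^k$ implies that $\Sigma=\sum_iu_i$ and every $\Sigma-u_i$ lie in $\{0,1\}$.

- If $\Sigma=0$, then every $u_i\in\{0,-1\}$, so $u=0$.
- If $\Sigma=1$, then every $u_i\in\{0,1\}$, so $u$ is a coordinate vector.

Thus $\Xi$ is eventually rigid. If instead some $s_i=1$, then row $i$ almost surely consists of ones, and $u=e_i-e_{i'}$ with $i'\ne i$ violates rigidity.

The limit of (14) now shows that $\Pr(\Xi_0=X_0,\ \max_is_i<1)$ is the same for both graphons when $r\ge2$. The case $r=2$ shows that $\Pr(s_1=1)$ is the same. Rows with $s_i=1$ consist of ones, so the statement extends to $r=1$.

Finally, split according to the set of indices $i$ with $s_i=1$. These events are independent of the other rows, so the laws of $\Xi_0$ agree. This proves (a).

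**An untrained network.** Let $\sigma=\tanh$, and draw independent $a_j$ uniformly from $[0,2^{-j}]$. Use Lemma 11 with $t=1$, $\lambda=1$ and $v=(a_1,\dots,a_n)$. Both $\Phi_a^W$ and the sum in (8) are $O(1)$-Lipschitz in the $\ell_1$ norm, so (10) extends to summable $a$.

By the proof of (a), there are an integer $r$ and a finitely supported $a^*$ at which the $\ell_1$-continuous function
$$\Gamma(a)=\mathbb E(\Phi_a^{W_0})^r-\mathbb E(\Phi_a^{W_1})^r$$
is nonzero. Choose $k$ beyond the support of $a^*$, and so large that appending any tail of norm at most $2^{-k}$ keeps $\Gamma$ nonzero.

Condition on $(a_j)_{j>k}$. Since tanh is bounded and holomorphic in a strip, $\Gamma$ is real analytic in $(a_1,\dots,a_k)\in\mathbb R^k$. It is not identically zero, so its zero set is Lebesgue null. This proves (b).

### 4.3. Proof of Theorem 9

**Achievability.** By Lemma 12, the random functions $\Phi^{W_0}$ and $\Phi^{W_1}$ have different laws for some $k=k_0$. For $k=Nk_0$, restricting $a$ to consecutive blocks of $k_0$ coordinates produces $N$ independent copies of these functions. The total variation distance between the two laws therefore tends to $1$ as $N\to\infty$.

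Fix $\delta>0$. Since $W_0$ is a block model, $\Phi^{W_0}$ takes finitely many values. For large $N$, there is thus a finite set $\mathcal S$ of such values with
$$\Pr(\Phi^{W_0}\in\mathcal S)\ge1-\delta,\qquad \Pr(\Phi^{W_1}\in\mathcal S)\le\delta.$$

Every realization of either random function is real analytic. A realization outside $\mathcal S$ agrees with a member of $\mathcal S$ only on a null set of arguments. By Fubini's theorem, we can fix $(a_0,a)$ so that $T=\{f(a_0,a):f\in\mathcal S\}$ satisfies $\Pr(\Phi^{W_1}(a_0,a)\in T)\le\delta$.

Choose $\eta>0$ so that $\Phi^{W_1}(a_0,a)$ lies within $2\eta$ of $T$ with probability at most $2\delta$. Use the network in (10), multiply the noisy output by $n/(C\lambda)$, and guess $B=0$ exactly when the result is within $\eta$ of $T$. The rescaled noise tends to zero, so the limit superior of the error is at most $2\delta$. Letting $\delta$ decrease sufficiently slowly with $n$ proves (a).

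**Converse.** Shifting a uniform variable on $[-\epsilon_{res},\epsilon_{res}]$ by $z$ changes its law by at most $|z|/(2\epsilon_{res})$ in total variation. Use the coupling from Section 4.1 and Lemma 14 with $p=1$. The laws of the noisy outputs are then at total variation distance at most
$$o(1)+\kappa Cdn^{-3/2}/\epsilon_{res}=o(1).$$
This proves (b).

### 4.4. Proof of Theorem 10

Weakly isomorphic graphons have identically distributed samples, also after each edge is retained with probability $\rho$. They therefore form an exceptional pair. It remains to prove the converse.

Put $\Lambda=n\rho=n^\alpha$ and $\delta(x)=d_W(x)/D$. Let $q_r$ be the kernel of $P^r$ with respect to $\pi_W$.

**Lemma 15.** *Fix $i\ne j$ and $r\ge1$. If $r\alpha<1$, then $(\hat A^r)_{ij}=0$ with probability tending to $1$. If $r\alpha>1$, then*
$$n(\hat A^r)_{ij}=q_r(x_i,x_j)\delta(x_j)+o(1).$$

*Proof.* Only $O(\Lambda^r)$ vertices lie within distance $r$ of $i$. The first claim follows by exchangeability.

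For the second, expand $n(\hat A^r)_{ij}$ as a sum over walks. By (7), replacing each $\deg_l$ with $\Lambda d_W(x_l)$ changes the sum by a factor $1+o(1)$. Each walk then has weight $O(n/\Lambda^r)$.

A walk that is not a path uses $v\le r$ vertices and at least $v-1$ edges. The expected number of such walks is $O(\Lambda^{r-1}/n)$, so their total weight is $o(1)$.

Given $x_i,x_j$, the total weight of the paths has mean $q_r(x_i,x_j)\delta(x_j)+o(1)$. Paths with disjoint interiors are conditionally independent. Identical pairs contribute $O(n/\Lambda^r)=o(1)$ to the variance.

If two distinct paths share an interior vertex, their union has $v\le2r-1$ vertices. It contains a cycle, so it has at least $v$ edges. The expected number of such pairs is $O(\Lambda^{2r-1}/n^2)$, and they contribute $O(1/\Lambda)$. Chebyshev's inequality finishes the proof. ∎

**Limits of the outputs.** Let $s=\lceil1/\alpha\rceil$. Put $Y^{(1)}_j=\xi_j/d_W(y)$, and $Y_j^{(r)}=q_r(y,x_j)\delta(x_j)$ for $r\ge2$. For $t\ge s$, define
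$$Z_j^{(t)}=\sum_{r=s}^t\binom tr\beta^{t-r}(1-\beta)^rY_j^{(r)},\qquad h_t(z)=\sum_{r=s}^t\binom tr\beta^{t-r}(1-\beta)^rz^r.$$

Take $v=a+(a_0/n)\mathbf 1$. By Lemma 15 and (7), each $i>k$ satisfies $(nL^tv)_i=a_0+a\cdot Z^{(t)}+o(1)$, evaluated at $y=x_i$ and, if $\alpha=1$, at $\xi_j=A_{ij}$. Since $\sigma$ is bounded, exchangeability and the law of large numbers apply to the sum in (8). The rescaled output thus converges to $\langle\sigma(a_0+a\cdot Z^{(t)})\rangle$. The linear version of Lemma 11, with $v=e_j$, yields $\delta(x_j)$.

Suppose that the pair is exceptional. Then these limits have the same joint law under both graphons. We can therefore couple the two infinite sequences of latent positions so that all the limits coincide almost surely. It suffices to do so for rational parameters, by continuity.

By the density theorem used in Lemma 12, the values $\langle Z_i^{(t)}Z_j^{(t)}\rangle$ coincide too. For $i\ne j$, this value equals $\delta(x_i)\delta(x_j)$ times the kernel of $h_t(P)^2$ at $(x_i,x_j)$.

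**Recovering the kernel.** Consider Borel functions $h$ on $[-1,1]$ with $|h(z)|=O(|z|)$. Let $\mathcal R$ consist of those for which the kernel of $h(P)$ at $(x_i,x_j)$ is almost surely the same for both graphons, for all $i\ne j$.

The set $\mathcal R$ is an algebra. Indeed, the composition of kernels $J,J'$, evaluated at $(x_i,x_j)$, is the almost sure limit of the averages of $J(x_i,x_l)J'(x_l,x_j)\delta(x_l)$ over $l\ne i,j$. It is also closed under pointwise limits dominated by a multiple of $|z|$, since these give convergence in Hilbert–Schmidt norm.

From $h_s^2\in\mathcal R$ we get $z^{2s}\in\mathcal R$. Polynomials in $z^{2s}$ uniformly approximate every even continuous $g$, so $z^{2s}g(z)\in\mathcal R$. Taking $g=\min\{N,|z|^{1-2s}\}$ and letting $N\to\infty$ gives $|z|\in\mathcal R$. For positive semidefinite graphons, $|P|=P$.

If instead $\beta>0$, use
$$h_{s+1}(z)^2=(1-\beta)^{2s}z^{2s}\big((s+1)\beta+(1-\beta)z\big)^2.$$
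Subtracting its even part gives $z^{2s+1}\in\mathcal R$. As before, $z^{2s+1}\min\{N,z^{-2s}\}\in\mathcal R$, and hence $z\in\mathcal R$.

In both cases, the values $q(x_i,x_j)\delta(x_i)\delta(x_j)=W(x_i,x_j)/D$ coincide almost surely for all $i\ne j$.

**Recovering the scale.** For $a\in\mathbb R$, apply Lemma 11 with $t=1$, $v=\rho ae_1/(1-\beta)$, and $\lambda$ a small constant multiple of $1/\rho$. Vertex $1$ contributes $O(1/\Lambda)$, since $\sigma$ is bounded. By (7), a fixed multiple of $nH$ converges to
$$\int W(x_1,y)\,\delta(y)\,\sigma\big(a/d_W(y)\big)\,dy.$$
This limit has the same law under both graphons. Its mean is $D\,\psi(a/D)$, where $\psi(a)=\int\delta(y)^2\sigma(a/\delta(y))\,dy$.

The function $\psi$ is the same for both graphons, because the law of $\delta$ is. It is bounded, and it is nonzero because $\psi'(0)=1$. Taking the supremum of $|D\,\psi(a/D)|$ over $a$ gives $D(W_0)=D(W_1)$.

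The values $W(x_i,x_j)$ therefore coincide almost surely, so all homomorphism densities agree. This proves Theorem 10.

## References

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. In *NeurIPS*, 2023.

C. Borgs, J. Chayes, and L. Lovász. Moments of two-variable functions and the uniqueness of graph limits. *Geometric and Functional Analysis*, 19, 2010.

C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5, 1984.

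J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. In *NeurIPS*, 2020.

N. Keriven, A. Bietti, and S. Vaiter. On the universality of graph neural networks on large random graphs. In *NeurIPS*, 2021.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

L. Lovász. On the cancellation law among finite relational structures. *Periodica Mathematica Hungarica*, 1, 1971.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

A. Magner. The role of dimension in graph convolutional networks. Manuscript.

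A. Magner, M. Baranwal, and A. O. Hero III. Fundamental limits of deep graph convolutional networks. arXiv:1910.12954, 2020. Journal version in *IEEE Transactions on Information Theory*, 2022.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. In *ICLR*, 2020.

J. You, R. Ying, and J. Leskovec. Position-aware graph neural networks. In *ICML*, 2019.
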